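# The Price of Closing the Loop: Tight Channel Bounds for Deadline-aware Scheduling in Industrial Cyber-Physical Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the sensor-actuator model of Sinha and Roy, a sensor sleeps after each service, and one missed deadline disables its flow-line for good. Their policy avoids such losses by extending deadlines, and its analysis treats arrivals as independent of the schedule. This paper determines what meeting the deadlines costs when arrivals do depend on the schedule. Channels are reliable. Actuation times and deadlines are arbitrary, fixed in advance, and revealed online. Suppose a clairvoyant scheduler needs $m$ channels for $M$ flow-lines over $T$ slots. Deterministic and work-conserving policies need $M$ channels, even for $m=1$. Randomized policies that may idle need $\Theta(\min\{M,m\log T\})$ channels to lose no line with probability $1/2$. The number is $(1+o(1))m\log_2T$ when $m,T\to\infty$ and $M\ge 2m\log_2T$. For $m=1$, with $s$ channels and $K$ samples per line, the best expected fraction of surviving lines that can be guaranteed over all network sizes is $\Theta(K^{-1/s})$, with absolute constants. On one channel, every online policy that never drops a sample must, on some feasible instance, extend a deadline by $\Omega(M)$ slots with high probability.

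*Index Terms*—Industrial Cyber-Physical System, Packet Deadline, Closed-Loop Arrivals, Online Scheduling, Randomized Policy, Lower Bound.

## I. INTRODUCTION

A controller that postpones a status update also postpones the actuation that follows it, and hence every later update of the same sensor. A choice among samples with loose deadlines can therefore decide whether samples with tight deadlines collide much later. This paper measures how much such feedback limits deadline-aware scheduling.

### A. Background and Motivation

Sinha and Roy [1] study $M$ sensor-actuator pairs, called flow-lines, that share a slotted channel. Their policy, *Deadline-aware Highest Latency First* (HLF-D), serves a sample whose deadline is due and otherwise serves the oldest sample. Its aims are low latency and as few drops as possible.

Two features support their analysis. A *conflict avoidance* rule extends deadlines whenever several fall in one slot, with no limit on the total extension. Their Assumption I makes new arrivals independent of the policy.

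The natural strengthening would be a policy that meets the original deadlines whenever they can be met, for arbitrary actuation times. Failing that, one would hope that short extensions or a few extra channels suffice. We show that all three hopes fail, and we determine what is achievable instead.

### B. Related Work

For unit jobs with exogenous arrivals, Earliest Deadline First (EDF) meets all deadlines on $m$ machines whenever any schedule does. If $m$ is unknown, the optimal deterministic overhead is a factor $e$ [2], [3]. Our problem is the closed-loop version of this one. Saha [4] proves a logarithmic lower bound for non-preemptive jobs of very different lengths. Our main construction uses only two unit samples per line. A variant of it uses bursts of samples, which resemble such jobs.

Self-suspending tasks also admit strong negative results [5], [6]. There a deadline belongs to a whole job, whereas here each deadline moves with the previous service. Chains of unit jobs with prescribed delays have been studied offline [7].

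Our policy combines known ideas:

- Spreading a job over its window is the average-rate rule of [8], which is also studied for variance minimization in [9].
- Random delays for chains of operations go back to [10].
- Giving priority to shorter windows appears in [11].
- Sampling and then discarding conflicts gives an $O(k^{1/B})$ approximation for offline packing with column sparsity $k$ and capacity $B$ [12].

Tasks that are lost when any one part is lost are also the subject of online set packing [13]. To our knowledge, none of these works gives the closed-loop bounds below. The new ingredients are a dyadic family of hard instances and a delay distribution that matches it exactly.

### C. Contribution

For reliable channels and worst-case instances fixed in advance, this paper:

- Shows that deterministic and work-conserving policies, including HLF-D, need one channel per line to meet hard deadlines (Theorem-I).
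- Finds the optimal peak expected load exactly. It is $m(1+\log_2W)$ when each line accumulates at most $W-1$ slots of slack and $W$ is a power of two (Theorem-II).
- Determines how many channels randomized policies need, with the sharp constant for large $m$. With enough lines and large $m$, extensions of $g$ slots only replace $T$ by $T/(g+1)$ (Theorem-III).
- Determines, up to absolute constants, the fraction of lines that $s$ channels can keep alive on instances feasible on one channel (Theorem-IV).

### D. Outline of the paper

Sections II and III give the model and the performance measures. Section IV contains the policy, the hard instances and the proofs. Section V draws consequences for the setting of [1], and Section VI concludes.

## II. SYSTEM MODEL

### A. Basic Modelling

An *instance* has $M$ lines. Line $i$ has a first release slot $a_i(1)\ge1$ and at most $K$ samples. Its $k$th sample has an integer relative deadline $d_i(k)\ge1$ and is followed by an integer actuation time $c_i(k)\ge0$. If this sample is served with latency $L_i(k)\ge 0$, that is, in slot $a_i(k)+L_i(k)$, then the next one is released in slot

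$$a_i(k+1)=a_i(k)+L_i(k)+1+c_i(k).\tag{1}$$

With *grace* $g\ge0$, service must satisfy $L_i(k)\le d_i(k)-1+g$. Otherwise the sample is dropped and the line releases nothing further. Hard deadlines correspond to $g=0$. A line *survives* if all its samples are served.

With $s$ channels, at most $s$ samples are served per slot. Every transmission succeeds, which is the case $p=1$ of [1].

### B. Functionality

An *online policy* learns of a sample and its deadline at its release. It learns an actuation time when the line wakes up. It may know global parameters such as $M$, $K$ and the horizon, and it may idle and randomize. The instance is fixed before the policy's random choices. A policy is *work-conserving* if it never leaves a channel idle while a sample waits.

An instance is *$m$-feasible* if some schedule with $m$ channels and no grace serves every sample. We fix one such schedule, which may idle, and call it the *reference schedule*.

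### C. Slack Evolution

Put $w_i(0)=1$ and

$$e_i(k)=a_i(1)+\sum_{j<k}(1+c_i(j)),\qquad w_i(k)=1+\sum_{j\le k}(d_i(j)-1).\tag{2}$$

By (1), sample $k$ is served in slot $e_i(k)+\sum_{j\le k}L_i(j)$. Without grace, this slot lies in the *range*

$$I_i(k)=\{e_i(k),\dots,e_i(k)+w_i(k)-1\}.$$

An instance has *horizon* $T$ if all ranges lie in $[1,T]$. It has *width* $W$ if all $w_i(k)\le W$.

## III. MATHEMATICAL FORMULATIONS

We use three measures, each optimized over randomized online policies.

**Peak expected load.** Allow unlimited channels, but no drops and no grace. Let $\Phi(m,W)$ be the infimum of the numbers $\phi$ for which some policy makes at most $\phi$ expected transmissions in every slot of every $m$-feasible instance of width $W$.

**Channel requirement.** Let $s^*(M,T,m,g)$ be the least $s$ for which some policy with $s$ channels and grace $g$ loses no line with probability at least $1/2$. This must hold on every $m$-feasible instance with at most $M$ lines and horizon $T$.

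**Survival fraction.** Let $\rho(s,K)$ be the supremum of the expected fractions of surviving lines that a policy with $s$ channels and no grace can guarantee. The guarantee must hold on all 1-feasible instances with at most $K$ samples per line, for all $M$ and $T$.

To bound randomized policies, it suffices to bound every deterministic policy on a random instance and then average over the policy's coins.

## IV. OPTIMALITY OF SCHEDULING POLICY

We first define the policy and analyze it in Lemmas I and II. Lemmas III and IV describe the hard instances. The theorems follow.

***Definition:*** *In the policy Fixed Fraction of Slack (FFS), each line $i$ independently draws one number $\theta_i\in[0,1)$ from a density $f$. Its $k$th sample requests the latency*

$$L_i(k)=\lfloor\theta_iw_i(k)\rfloor-\lfloor\theta_iw_i(k-1)\rfloor.\tag{3}$$

*If more than $s$ samples request a slot, the $s$ with the smallest $w_i(k)$ are served and the others are abandoned. With grace $g$, the policy uses $d_i(k)+g$ in place of $d_i(k)$.*

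The policy is online, because (3) involves only deadlines already seen. Since $0\le\theta_i<1$,

$$0\le L_i(k)\le w_i(k)-w_i(k-1)=d_i(k)-1.$$

The latencies telescope, so the requested slot is

$$e_i(k)+\lfloor\theta_iw_i(k)\rfloor.\tag{4}$$

In the analysis we count (4) as a request even if the line has already failed, which can only overstate congestion. The requests of one line occupy distinct slots, and different lines are independent.

We use the uniform density and the density

$$f^*(\theta)=\frac{\kappa}{\max\{\theta,1-\theta\}},\qquad \kappa=\frac1{2\ln2}.$$

***Lemma-I:*** *Run FFS with density $f^*$ on an $m$-feasible instance of width $W$ and horizon $T$. The expected number of requests for any slot is at most $m(1+\log_2W)$ if $g=0$. For every $g$, it is at most $m\bigl(3+\log_2(1+\frac T{g+1})\bigr)$.*

**Proof:** Fix a slot $t$ and a sample with parameters $e,w$. Write $t=e+x$, and write the sample's reference slot as $e+x^*$, where $0\le x^*<w$. The sample can request $t$ only if $0\le x<w$. In that case it does so with probability $\int_{x/w}^{(x+1)/w}f^*$.

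Suppose $\delta=|x-x^*|\ge1$. If $x>x^*$, then $x\ge\delta$, and we use $f^*\le\kappa/\theta$. If $x<x^*$, then $w-1-x\ge\delta$, and we use $f^*\le\kappa/(1-\theta)$. In both cases

$$\Pr(\text{the sample requests }t)\le\kappa\ln(1+1/\delta).\tag{5}$$

At most $m$ samples have $\delta=0$, and at most $2m$ have any given $\delta\ge1$. For $g=0$, only $\delta<W$ contributes. The expectation is then at most

$$m+2m\kappa\sum_{\delta=1}^{W-1}\ln(1+1/\delta)=m(1+\log_2W).$$

With grace, the reference slot still lies in the enlarged range, so (5) holds. Every enlarged range has at least $g+1$ slots, so each request probability is at most $2\kappa/(g+1)$. Samples with $\delta\le g$ therefore contribute at most $4\kappa m<3m$. There are at most $T$ reference slots, and the bound (5) decreases in $\delta$. Hence the other samples contribute at most

$$2m\kappa\sum_{\delta=g+1}^{g+T}\ln(1+1/\delta)=m\log_2\Bigl(1+\frac T{g+1}\Bigr).\qquad∎$$

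***Lemma-II:*** *On a 1-feasible instance with $g=0$, retain each line independently with probability $q$. Run FFS with the uniform density on the retained lines. Fix a sample $\sigma_0$ and condition on its line being retained. Let $Z$ count the samples of other retained lines that request the same slot as $\sigma_0$ and whose range is no longer than its range. Then $E\binom Zr\le(3q)^r$ for all $r\ge0$.*

**Proof:** Let $r\ge1$. List any $r$ samples counted by $Z$ as $\sigma_1,\dots,\sigma_r$, so that the range lengths satisfy $w_0\ge w_1\ge\dots\ge w_r$. These samples lie on distinct lines, and the ranges $I_0,\dots,I_r$ have a common slot. A given list of this kind is counted with probability

$$q^r\frac{|I_0\cap\dots\cap I_r|}{w_0w_1\cdots w_r}\le\frac{q^r}{w_0w_1\cdots w_{r-1}}.$$

All ranges that meet $I_j$ and have length at most $w_j$ lie in one interval of $3w_j-2$ slots. Their samples have distinct reference slots in that interval. So, given $\sigma_j$, there are fewer than $3w_j$ choices for $\sigma_{j+1}$. Summing over $\sigma_r$, then $\sigma_{r-1}$, and so on gives the bound. ∎

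***Definition (ladder):*** Let $n\ge1$ and $u\ge0$ be integers. The random instance $\mathcal L(n,u)$ has classes $\ell=1,\dots,n$. Put

$$G_\ell=(u+1)2^\ell,\qquad D_\ell=G_\ell-2u,\qquad \Omega_\ell=\{-u,\dots,D_\ell-1+u\},$$

and let $P=G_n$ and $t^*=6P$.

Class $\ell$ has $G_\ell=|\Omega_\ell|$ lines. They receive hidden *types* $x_i\in\Omega_\ell$ through a uniformly random bijection, independently for each class. Number the lines $i=1,\dots,N$ in order of class, where $N=(u+1)(2^{n+1}-2)<2P$. A line $i$ of class $\ell$ has two samples, with

$$a_i(1)=2i,\quad d_i(1)=D_\ell,\quad c_i(1)=t^*-x_i-2i-1,\quad d_i(2)=1.$$

The actuation time is nonnegative because $x_i<P$ and $2i<4P$. If the first sample is served in slot $2i+X_i$, then the second is released in slot

$$t^*+X_i-x_i.\tag{6}$$

***Lemma-III:*** *If line $i$ is in class $\ell$ and $X_i\in\Omega_\ell$, then $2i+X_i$ lies in $(-P,5P)$ and (6) lies in $(5P,7P)$. Every realization of $\mathcal L(n,u)$ has horizon $7P$ and is 1-feasible, with slot $t^*$ left free.*

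**Proof:** The intervals follow from $0<2i<4P$, $|X_i|<P$ and $|X_i-x_i|<P$. They also give the horizon.

Each $D_\ell$ is even and at least 2. The reference schedule takes $X_i=0$ if $x_i\ge D_\ell/2$, and $X_i=D_\ell-1$ otherwise. A first sample thus uses the even slot $2i$ or the odd slot $2i+D_\ell-1$. Both expressions increase strictly with $i$, so first samples never collide.

The second samples of class $\ell$ use each slot $t^*+y$ with

$$D_\ell/2\le|y|<D_\ell+u$$

exactly once. Since $D_\ell+u=D_{\ell+1}/2$, different classes use disjoint slots, and none uses $t^*$. ∎

For $u=0$, the classes fill the offsets $\{\pm1\}$, $\{\pm2,\pm3\}$, $\{\pm4,\dots,\pm7\}$, and so on. An online policy cannot reproduce this arrangement. It must fix every $X_i$ before slot $5P$, and until then it has seen nothing that depends on the types.

***Lemma-IV:*** *Fix a set $B$ of lines in class $\ell$, integers $X_i$ for $i\in B$, and a set $J$ of $h$ integers. Suppose $X_i-\tau\in\Omega_\ell$ for all $i\in B$ and $\tau\in J$. Let $Z$ count the $i\in B$ with $X_i-x_i\in J$. Then*

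$$EZ=\frac{h|B|}{G_\ell},\qquad \operatorname{Var}Z\le EZ,\qquad \Pr(Z\ge1)\ge EZ-\frac{(EZ)^2}2.$$

**Proof:** Each line in $B$ is counted for exactly $h$ types, which gives the mean. Two given lines are both counted with probability at most $h^2/(G_\ell(G_\ell-1))$. Since $|B|\le G_\ell$,

$$E[Z(Z-1)]\le \frac{|B|(|B|-1)h^2}{G_\ell(G_\ell-1)}\le(EZ)^2.$$

This gives the variance bound. The last claim follows from $\mathbf 1_{Z\ge1}\ge Z-\binom Z2$. ∎

**Theorem-I (Deterministic and work-conserving policies):** *Let an online policy with $s$ channels and grace $g$ be deterministic or work-conserving. For every $M$, there is a 1-feasible instance with $M$ lines, $K=2$ and horizon $3M+g$ on which at most $s(g+1)$ lines survive. In particular, hard deadlines require $M$ channels.*

**Proof:** Take $d_i(1)=M$ and $d_i(2)=1$. It suffices to make the policy receive all its second samples in one slot.

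*Case 1: work-conserving.* Let $a_i(1)=i$ and $c_i(1)=2M-i-1$. The policy serves line $i$ in slot $i$, so all second samples arrive in slot $2M$. The reference schedule serves line $i$ in slots $2i-1$ and $2M+i-1$. These slots are all distinct.

*Case 2: deterministic.* Release all first samples in slot 1. Let $S_i\le M+g$ be the slot in which the policy serves line $i$ when nothing else arrives by slot $M+g$. Put $S_i=1$ if it drops that sample. Set $c_i(1)=2M+g-S_i-1$. All the policy's second samples then arrive in slot $2M+g$.

Renumber the lines so that $S_1\ge\dots\ge S_M$. The reference schedule serves line $i$ in slots $i$ and $2M+g+i-S_i$. The latter slots exceed $M$ and increase strictly with $i$.

In both cases every range ends by slot $3M+g$. ∎

**Theorem-II (Exact peak load):** *If $W$ is a power of two, then*

$$\Phi(m,W)=m(1+\log_2W),$$

*and FFS with density $f^*$ attains this value.*

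**Proof:** Lemma-I gives the upper bound. The case $W=1$ is immediate, so let $W=2^n$ with $n\ge1$.

Overlay $m$ independent copies of $\mathcal L(n,0)$. Add $m$ one-sample lines released at $t^*$ with deadline 1. By Lemma-III the instance is $m$-feasible, and its width is $W$.

For a deterministic policy, the latencies $X_i\in\Omega_\ell$ do not depend on the types. Apply Lemma-IV with $J=\{0\}$. Each of the $mn$ classes releases one second sample at $t^*$ in expectation, and these samples must be served at once. The expected load in slot $t^*$ is therefore $m(n+1)$. ∎

**Theorem-III (Channel requirement):** *Let $T\ge g+1$, $\lambda=\log_2\frac T{g+1}$ and $s^*=s^*(M,T,m,g)$.*

*(a) Put $\mu=m(\lambda+4)$ and $\Lambda=\ln(mT/\eta)$, where $0<\eta<1$. With $s\ge\mu+\sqrt{2\mu\Lambda}+\Lambda$ channels, FFS with density $f^*$ loses no line with probability at least $1-\eta$, on every $m$-feasible instance of horizon $T$.*

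*(b) If $n\ge1$, $T\ge7(gn+1)2^n$ and $M\ge2m(gn+1)2^n$, then*

$$s^*\ge m(n-\tfrac12)-\sqrt{2mn},$$

*and two samples per line suffice to force this.*

*(c) If $g=0$, $n\ge1$, $T\ge7\cdot2^n$ and $M\ge2mn$, then $s^*\ge mn-\sqrt{2mn}$.*

*(d) For $g=0$ and $T\ge2$, $s^*=\Theta(\min\{M,m\log T\})$. Moreover, $s^*=(1+o(1))m\lambda$ in each of two regimes:*

- *$g=0$, $m,T\to\infty$ and $M\ge2m\log_2T$;*
- *$\lambda\to\infty$, $\ln T=o(m\lambda)$ and $M\ge mT$.*

**Proof:** *(a)* By Lemma-I, every slot has at most $\mu$ expected requests. Fix a sample and condition on the $\theta_i$ of its line. The number $Z$ of other requests for its slot is a sum of independent indicators, one per line. Bernstein's inequality gives

$$\Pr(Z\ge\mu+x)\le\exp\Bigl(-\frac{x^2}{2\mu+2x/3}\Bigr).$$

Taking $x=\sqrt{2\mu\Lambda}+\Lambda$ yields $\Pr(Z\ge s)\le e^{-\Lambda}$. An $m$-feasible instance has at most $mT$ samples, so a union bound finishes the proof.

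*(b)* Let $u\ge g$, and overlay $m$ independent copies of $\mathcal L(n,u)$. Fix a deterministic policy. Let $X_i\in[0,D_\ell-1+g]$ be the first latency of line $i$, with $X_i=0$ if the sample is dropped. By Lemma-III, these numbers do not depend on the types.

Take $J=\{g-u,\dots,u\}$, of size $h=2u+1-g$. Then $X_i-\tau\in\Omega_\ell$ for all $\tau\in J$. Let $Z$ count all lines with $X_i-x_i\in J$. By Lemma-IV and the independence of the classes,

$$EZ=mnh,\qquad\operatorname{Var}Z\le mnh.\tag{7}$$

If no line is lost, the second samples of these $Z$ lines are served between slots $t^*+g-u$ and $t^*+u+g$. Hence

$$Z\le s(2u+1).\tag{8}$$

By Chebyshev's inequality, (8) can have probability at least $1/2$ only if $s(2u+1)\ge mnh-\sqrt{2mnh}$. This implies

$$s\ge mn\Bigl(1-\frac g{2u+1}\Bigr)-\sqrt{2mn}.$$

Choosing $u=gn$ proves (b).

*(c)* Modify $\mathcal L(n,0)$ so that class $\ell$ has only two lines, keeping $P=2^n$ and $t^*=6P$. With $b=2^{\ell-1}$, a fair coin assigns these lines the types $b-1$ and $2b-1$. Replace each second sample by a burst of $b$ samples with deadline 1 and zero actuation times. The burst starts in slot (6).

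Under the reference rule of Lemma-III, the two bursts fill exactly the offsets $b\le|y|<2b$. So the instance is again 1-feasible. All bursts lie in $(5P,7P)$ for any $X_i\in[0,2b-1]$.

A burst covers $t^*$ exactly when $x_i-b<X_i\le x_i$. For each value of $X_i$, this holds for exactly one of the two types. The number of bursts of a class that cover $t^*$ thus lies in $\{0,1,2\}$ and has mean 1, so its variance is at most 1. With $m$ independent copies, (7) and (8) hold with $h=1$ and $u=0$. Chebyshev's inequality gives (c).

*(d)* Let $g=0$. The upper bound follows from (a) and the fact that $M$ channels always suffice. For the lower bound, put

$$n=\min\{\lfloor M/2m\rfloor,\lfloor\log_2(T/7)\rfloor\}.$$

If $n\ge8$, then (c) gives $s^*\ge mn/2$. Otherwise $M<16m$ or $T$ is bounded, and the trivial bound $s^*\ge\min\{M,m\}$ has the required order.

In both asymptotic regimes $\ln(2mT)=o(m\lambda)$, so (a) gives $s^*\le(1+o(1))m\lambda$. In the first regime, apply (c) with $n=\lfloor\lambda-3\rfloor$. In the second, apply (b) with $n=\lfloor\lambda-\log_2\lambda-3\rfloor$, for which $7(gn+1)2^n\le 8(g+1)\lambda2^n\le T$. ∎

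**Theorem-IV (Survival with a given number of channels):** *For all $s\ge1$ and $K\ge2$,*

$$\tfrac1{12}K^{-1/s}\le\rho(s,K)\le64K^{-1/s},\tag{9}$$

$$\min\Bigl\{\frac12,\frac{K8^{-s}}{48}\Bigr\}\le1-\rho(s,K)\le4K(4/5)^s.\tag{10}$$

*The two performance guarantees hold for the survival probability of each individual line.*

**Proof:**

**A. Achievability.** Use the policy of Lemma-II. A sample of a retained line is refused only if $Z\ge s$. This has probability at most $E\binom Zs\le(3q)^s$. Take $q=\frac13(2K)^{-1/s}$. Each line then survives with probability at least $q/2\ge K^{-1/s}/12$.

For (10), take $q=1$. Then

$$E(5/4)^Z=\sum_r4^{-r}E\binom Zr\le4,$$

so $\Pr(Z\ge s)\le4(4/5)^s$. Sum this over the samples of the line.

**B. The hard instance.** We repeat the ladder for $R=\lfloor K/2\rfloor$ rounds, choosing each margin $u$ large enough to absorb all earlier delays. Put $n=s+1$, $v_1=0$ and

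$$u_j=2v_j,\qquad P_j=(u_j+1)2^n,\qquad v_{j+1}=v_j+P_j.$$

Let $N_j$ be the number of lines in $\mathcal L(n,u_j)$, and let $M$ be a common multiple of $N_1,\dots,N_R$.

Round $j$ consists of $M/N_j$ independent copies of $\mathcal L(n,u_j)$. Translate the copies in time so that their blocks $(-P_j,7P_j)$ become positive, disjoint and ordered by round. Assign the $M$ lines to the $M$ positions of each round by a fresh uniformly random bijection. Each line takes two samples, and the actuation time between them, from its position.

Choose the actuation times between rounds so that, under the reference schedule of Lemma-III, each line wakes at the first release slot of its next position. These times are nonnegative, and the instance is 1-feasible.

**C. Losses in one round.** Fix a deterministic policy. Call a line *live* if it has served all samples before round $j$, and let $Y_j$ be the number of live lines.

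In each earlier round $j'$, a line's latency differed from its reference latency by less than $P_{j'}$. A live line therefore wakes within $v_j$ slots of its prescribed release. In the coordinates of its copy, its first sample is served in a slot $2i+X_i$ with

$$-v_j\le X_i\le D_\ell-1+v_j.$$

Put $X_i=0$ if that sample is dropped. By Lemma-III, all activity of the copy stays inside its block, and the $X_i$ are fixed before any observation depends on the copy's types.

For each of the $u_j+1$ integers $\tau$ with $|\tau|\le v_j$, we have $X_i-\tau\in\Omega_\ell$. Call the slot $t^*+\tau$ of this copy *crowded* if every class contains a live line with $X_i-x_i=\tau$. Of the $s+1$ lines witnessing a crowded slot, at least one is lost in this round. Either one of them loses its first sample, or all their second samples are due in the same slot. Distinct crowded slots have disjoint witnesses.

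Let $B_\ell$ be the set of live lines in class $\ell$ of the copy. Condition on all randomness except the copy's types. By Lemma-IV with $h=1$ and the independence of the classes, a given slot is crowded with probability at least

$$\prod_{\ell=1}^n\frac{|B_\ell|}{2G_\ell}.$$

Now average over the assignment of round $j$, which is independent of the set of live lines. The mean of $\prod_\ell|B_\ell|/G_\ell$ is the probability that $n$ specified positions all hold live lines. This equals

$$\frac{Y_j(Y_j-1)\cdots(Y_j-s)}{M(M-1)\cdots(M-s)}\ge\Bigl(\frac{(Y_j-s)^+}M\Bigr)^{s+1}.$$

The round has $(u_j+1)M/N_j\ge M2^{-s-2}$ candidate slots. Put $\gamma=2^{-2s-3}$ and $z_j=(EY_j-s)/M$. Jensen's inequality gives

$$z_{j+1}\le z_j-\gamma(z_j^+)^{s+1},\qquad z_1\le1.\tag{11}$$

**D. Iteration.** Suppose $z_{R+1}>0$. Then all $z_j$ are positive, and (11) gives

$$z_{j+1}^{-s}\ge z_j^{-s}(1-\gamma z_j^s)^{-s}\ge z_j^{-s}+\gamma.$$

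Thus $z_{R+1}^{-s}\ge1+R\gamma\ge K\gamma/2$. It follows that

$$z_{R+1}\le4(16/K)^{1/s}\le64K^{-1/s},$$

which also holds trivially if $z_{R+1}\le0$.

Next, if $z_{R+1}\ge1/2$, then every step of (11) subtracts at least $\gamma2^{-s-1}=8^{-s}/16$. Since $R\ge K/3$,

$$z_{R+1}\le\max\{1/2,\ 1-K8^{-s}/48\}.$$

The expected fraction of survivors is $z_{R+1}+s/M$. Letting $M\to\infty$ proves the remaining halves of (9) and (10). ∎

## V. RESULTS AND DISCUSSION

Table I summarizes the channel requirements for hard deadlines and $m=1$. Its last row follows from (10).

**TABLE I. Channels needed on instances feasible on one channel**

| Arrivals | Policy | Goal | Channels |
|---|---|---|---|
| Exogenous | EDF | No loss | $1$ |
| Closed loop | Deterministic or work-conserving | No loss | $M$ |
| Closed loop | Randomized | No loss with probability $1/2$ | $\Theta(\min\{M,\log T\})$ |
| Closed loop | Randomized | Expected fraction lost at most $\varepsilon\le1/4$, for all $M,T$ | $\Theta(\log(K/\varepsilon))$ |

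Two consequences concern [1] directly. The first shows that conflict avoidance cannot be replaced by short extensions.

**Corollary-I:** *Let $M$ be a multiple of 14. For every randomized online single-channel policy, there is a 1-feasible instance with $M$ lines and $K=2$ on which, with probability at least $1-42/M$, some sample is dropped or served at least $M/14$ slots late.*

**Proof:** Put $g=M/14-1$. The ladder $\mathcal L(3,g)$ has $14(g+1)=M$ lines. Treat any sample not served within grace $g$ as dropped. By (7), $Z$ has mean $3(g+1)$ and variance at most $3(g+1)$. By (8), success requires $Z\le2g+1$. Chebyshev's inequality bounds the probability of this by $3/(g+1)=42/M$. ∎

Serving the oldest sample first, with no regard for deadlines, already keeps every latency below $M$. So attention to deadlines can improve the worst-case extension by at most a constant factor. HLF-D itself needs an extension of $M-1$ on the work-conserving instance of Theorem-I.

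The second consequence concerns the utility of [1]. Up to normalization, an active sample of current latency $L$ earns $(L+1)^{-\beta}$ per slot.

**Corollary-II:** *With hard deadlines and any fixed number of channels, no randomized online policy guarantees a positive constant fraction of the best clairvoyant single-channel utility on all 1-feasible instances.*

**Proof:** Take the instance of Theorem-IV. Append $Q$ samples with deadline 1 to every line, in distinct reference slots. The reference schedule earns at least $QM$. The policy earns at most $QY_{R+1}$, plus a bound on the earlier utility that does not depend on $Q$. As $Q\to\infty$, the ratio of expected utilities is at most $64K^{-1/s}+s/M+o(1)$. Choosing $K$ and then $M$ large makes this arbitrarily small. ∎

These results have limits. They concern worst-case actuation times and deadlines, so they do not contradict statements proved under Assumption I of [1]. The upper bounds require reliable channels, and FFS gives up freshness by delaying samples on purpose. The hard instances of Theorem-IV have very many lines, at least exponentially many in $sK$. Finally, the leading constant of $s^*$ is not determined for fixed $m$. For $m=1$, $g=0$ and $M\ge2\log_2T$, Theorem-III places $s^*$ between $(1-o(1))\log_2T$ and $(3+o(1))\log_2T$.

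## VI. CONCLUSION

When each service determines the next arrival, feasibility of the deadlines no longer lets an online controller meet them. Deterministic and work-conserving policies can be forced to use a channel for every flow-line. Random idling reduces the overhead to a logarithm. A single random fraction per line achieves the optimal peak expected load and, with suitable thinning, the optimal order of the survival fraction. The sharp channel constant for $m=1$ and the extension to unreliable channels remain open.
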